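# Three Ones per Column Attain the Slepian–Wolf Sum Rate for Arbitrarily Correlated Uniform Sources under Optimal Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far the limit of infinite connectivity can be removed from Murayama's analysis of Slepian–Wolf compression, assuming optimal decoding. For two uniform $N$-bit strings with arbitrary correlation, random matrices of equal rate with at most three ones per column and six per row come within $O(\log N)$ bits of the best possible code. Two ones per column cannot attain the sum rate for the doubly symmetric source with correlation $0<|q|\le0.8$. For biased sources with the equipartition property, we bound the rate loss of regular codes in the limits of weak bias and of large row weight, away from the corners of the rate region. The bound depends on the source only through its marginal entropies. Component-wise correlated sources show that no matrices with the same row weights can improve its leading constant.

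---

The terminals of a network often hold related data which they must compress without consulting each other. Slepian and Wolf showed that this separation costs nothing in total rate [1]. Their theorem, however, allows every transmitted bit to depend on a whole data string. It is natural to ask what remains of it when each transmitted bit is the parity of a few data bits.

Murayama studied this question by the replica method [2], using Gallager matrices [3] with $C$ ones per column and $K$ per row. In the limit $C\to\infty$ he recovered the Slepian–Wolf region for arbitrary sources. At finite $C$ he turned to a component-wise correlated source, for which he found numerically that the phase boundaries at $C=3$ lie close to the optimal ones.

Rigorous results for sparse Slepian–Wolf codes have likewise used growing connectivity. Column weights of order $\log N$ suffice [4]. On the other side, Gallager's entropy bound [3] shows that parities of bounded weight cannot compress a single biased source to its entropy.

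In channel coding this obstruction is avoided by putting unbiased hidden variables into every check. Statistical mechanics predicted this for MacKay–Neal codes [5], and it was proved for compound codes with sufficiently large finite degrees [6, 7]. The closest result to ours is Kasai's recent proof that $(\ell,3,3)$ MacKay–Neal codes achieve capacity under optimal decoding [8]. These theorems concern one encoder and memoryless symmetric noise.

This letter gives a finite-connectivity theory for two encoders which needs no model of the correlation. For uniform marginals, connectivity three loses nothing in rate, and in general it cannot be lowered. For biased marginals, we find the leading term of the loss in two limits. The main step is a count of competing source pairs which splits the error probability into one factor per terminal.

We first fix the framework. Data $\xi,\eta\in\{\pm1\}^N$ are drawn from a distribution $\mathcal P$ and encoded as $A\xi$ and $B\eta$. Each row of a matrix outputs the product of the spins it contains. The matrices have $M_1$ and $M_2$ rows, so the rates are $R_j=M_j/N$. Entropies are in nats.

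We write $P_e$ for the probability that the maximum a posteriori decoder fails to recover the whole pair. Random matrices are drawn independently of each other after $\mathcal P$ is fixed, and $P_e$ includes the average over them.

Following Gallager, a *layer* is a uniformly random partition of the $N$ sites into rows of prescribed weights. We take $N$ divisible by all the weights used.

- The regular $(C,K)$ code has $C$ independent layers of row weight $K$. Its rate is $C/K$.
- The *three-layer code* has any number $M$ of rows with $N/2\le M\le N$. As $M$ decreases, the row weights of its three independent layers follow the chain
$$333,\ 334,\ 344,\ 444,\ 445,\ 455,\ 555,\ 556,\ 566,\ 666 .$$
We call these ten codes *pure*. Between two of them, the changing layer mixes rows of two consecutive weights.

In every code we replace one row of the last layer by a single spin from that row. The omitted parity can be recomputed, since the outputs of each layer have the same product. This change serves only to distinguish a string $x$ from $-x$. In the estimates below, $Ax=Ax'$ refers to the original parities.

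**Theorem 1.** *Let both terminals use the three-layer code with $M$ rows, and put $C=3$. Alternatively, let both use a fixed $(C,K)$ code with $3\le C<K\le2C$. For every $\mathcal P$ whose two marginals are uniform on $\{\pm1\}^N$,*
$$P_e\le \Pr\{-\log_2\mathcal P(\xi,\eta)>2M-100(C+3)\log_2N\}+O(N^{-1/2}). \tag{1}$$
*The implied constant depends only on the largest row weight.*

Any code with $2M$ bits in total, even a centralized one, decodes at most $2^{2M}$ pairs correctly. It therefore has
$$P_e\ge\Pr\{-\log_2\mathcal P(\xi,\eta)>2M+\log_2N\}-1/N.$$
Thus (1) is optimal up to $O(\log N)$ bits and a vanishing error term. It needs neither stationarity nor ergodicity.

To describe biased data, define
$$d(\theta)=\frac{1+\theta}2\ln(1+\theta)+\frac{1-\theta}2\ln(1-\theta)=\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)} . \tag{2}$$
A spin of mean $\theta$ has entropy $\ln2-d(\theta)$. The series shows that $\theta^2/2\le d\le\theta^2$, and that $d$ is convex in $\theta^2$ with slope at least $1/2$.

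A sequence of sources has the *equipartition property* if $-N^{-1}\ln\mathcal P(\xi)$, $-N^{-1}\ln\mathcal P(\eta)$ and $-N^{-1}\ln\mathcal P(\xi,\eta)$ converge in probability to constants $H_1,H_2,H_{12}$. Every stationary ergodic pair has it. Define $\mu_j\in[0,1]$ and $\Delta$ by
$$d(\mu_j)=\ln2-H_j,\qquad \Delta=R_1\,d(\mu_1^{K_1})+R_2\,d(\mu_2^{K_2}).$$
The example studied in [2] is
$$\mathcal P(x,y)=\prod_{i=1}^N\frac{1+m_1x_i+m_2y_i+qx_iy_i}{4}, \tag{3}$$
for which $\mu_j=|m_j|$.

**Theorem 2.** *Fix $0<\sigma<1$. There are constants $\mu_0(C,K,\sigma)>0$ and $K_0(\sigma)$ with the following property. Let the source have the equipartition property, and let terminal $j$ use the $(C_j,K_j)$ code. Suppose that either*

(i) *both codes have the same parameters, $3\le C<K\le2C$, and $\mu_1,\mu_2\le\mu_0$; or*

(ii) *$\sigma\le R_j\ln2\le H_j-\sigma$ and $K_j\ge K_0$ for $j=1,2$.*

*Then $P_e\to0$ whenever*
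$$H_{12}<(R_1+R_2)\ln2-(1+\sigma)\Delta . \tag{4}$$
*Conversely, for the source (3), any matrices with limiting rates $R_j$, mean row weights at most $K_j$ and $P_e\to0$ satisfy $H_{12}\le(R_1+R_2)\ln2-\Delta$.*

**Theorem 3.** *In (3), let $m_1=m_2=0$ and $0<|q|\le0.8$. Any matrices with at most two ones per column, limiting rates $R_j$ and $P_e\to0$ satisfy*
$$R_1+R_2\ \ge\ 2-\frac{2q^2}{(1+\sqrt{1-q^2})^2}\ >\ \frac{H_{12}}{\ln2}.$$

The two converses are short consequences of [3] and [9]. The new work lies in the achievability statements that meet them.

We begin the proofs with the probability that two strings $x,x'$ receive the same codeword. Their *overlap* is $\theta=N^{-1}\sum_ix_ix'_i$. All functions of an overlap are evaluated at $|\theta|$. Let
$$D(\theta\|t)=d(\theta)-\tfrac{1+\theta}2\ln(1+t)-\tfrac{1-\theta}2\ln(1-t)$$
be the divergence between spins of means $\theta$ and $t$. For a layer with row weights $K_a$, put
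$$\gamma(\theta)=\min_{0\le t<1}\Big[\frac1N\sum_a\ln(1+t^{K_a})+D(\theta\|t)\Big],\qquad0\le\theta<1. \tag{5}$$
Write $\gamma_K$ when all weights equal $K$, and let $g$ be the sum of $\gamma$ over the layers. We also use
$$\epsilon=(1-R)\ln2,\qquad u=\frac{2\theta}{1+\theta},\qquad w=g-d+\epsilon .$$

A random arrangement of the spins $z_i=x_ix'_i$ is obtained by drawing independent spins of mean $\pm t$, with the sign of $\theta$, and conditioning on their sum. The condition has probability at least $e^{-ND(|\theta|\,\|t)}/(N+1)$. Before conditioning, row $a$ has product $+1$ with probability at most $(1+t^{K_a})/2$. This gives Gallager's estimate
$$\Pr\{Ax=Ax'\}\le(N+1)^C\,2^{-M}e^{Ng(\theta)}. \tag{6}$$
For a regular code, the choice $t=\theta$ gives
$$g\le R\ln(1+\theta^K). \tag{7}$$

We will need that *$\gamma_K$ is a convex function of $d$*. The minimizer in (5) satisfies $\theta=(t+t^{K-1})/(1+t^K)$, that is,
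$$\operatorname{artanh}\theta=\operatorname{artanh}t+\operatorname{artanh}t^{K-1}.$$
Hence $\gamma_K'=\operatorname{artanh}t^{K-1}$, while $d'=\operatorname{artanh}\theta$. It suffices that $\operatorname{artanh}t^{K-1}/\operatorname{artanh}t$ increases with $t$. Numerator and denominator vanish at zero, and the ratio of their derivatives is
$$\frac{K-1}{t^{K-2}+t^{K-4}+\dots+t^{2-K}}.$$
This increases on $(0,1)$, and the monotone form of l'Hôpital's rule gives the convexity.

**Lemma 1.** *Every code in Theorem 1 satisfies*
$$g<\max\{d/2,\ d-u\epsilon\}\qquad(0<\theta\le0.96). \tag{8}$$
*Moreover $w\le w_{666}$ on $[0,1)$, and $w_{666}(0.96)<0$.*

*Proof.* We first compare codes along the chain. Moving forward lowers $g$, because $K^{-1}\ln(1+t^K)$ decreases with $K$.

For the other direction, take a layer with a fraction $\rho$ of its sites in rows of weight $K$ and the rest in rows of weight $K+1$. Its rate exceeds $1/(K+1)$ by $\delta=\rho/[K(K+1)]$. Inserting the minimizer $t$ of $\gamma_{K+1}$ into (5) gives
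$$\gamma\le\gamma_{K+1}+\delta\Lambda,\qquad \Lambda=(K+1)\ln(1+t^K)-K\ln(1+t^{K+1}).$$
The numbers $p_j=\frac{(1-t)(1-t^j)}{(1+t)(1+t^j)}\in[0,1]$ increase with $j$. They satisfy $p_K=1-u$ and $1+p_j=\frac{2(1+t^{j+1})}{(1+t)(1+t^j)}$. By telescoping,
$$\ln2-\Lambda=K\ln(1+p_K)-\sum_{j=1}^{K-1}\ln(1+p_j)\ge\ln(1+p_K)\ge p_K\ln2 .$$
Thus $\Lambda\le u\ln2$.

Consequently, for a pure code $E$, all later codes have $g\le g_E$, and all earlier codes have $g+u\epsilon\le g_E+u\epsilon_E$. Taking $E=666$ and using $u\le1$ gives $w\le w_{666}$. To prove (8) along the whole chain, it suffices to find for each $\theta$ one pure code $E$ with both
$$g_E<d/2\qquad\text{and}\qquad g_E<d-u\epsilon_E . \tag{9}$$

Consider an interval $[\theta_0,\theta_1]$. Since $g_E$ is convex in $d$ and vanishes at zero, the first inequality holds there if
$$e_1=d(\theta_1)/2-g_E(\theta_1)>0 .$$
The function $u$ is concave in $d$, because its slope $2/[(1+\theta)^2\operatorname{artanh}\theta]$ decreases. It therefore lies below its tangent at $\theta_0$. Since $d-g_E$ is concave in $d$, the second inequality holds if the following two numbers are positive:
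$$e_2=d(\theta_0)-g_E(\theta_0)-\epsilon_Eu(\theta_0),$$
$$e_3=d(\theta_1)-g_E(\theta_1)-\epsilon_E\Big[u(\theta_0)+\frac{2\,(d(\theta_1)-d(\theta_0))}{(1+\theta_0)^2\operatorname{artanh}\theta_0}\Big].$$

The table covers $(0,0.96]$ by consecutive intervals with right ends $\theta_1$. Each entry for $\gamma_K(\theta_1)$ is an upper bound, obtained by substituting the bracketed $t$ into (5). The last column gives lower bounds on $10^4(e_1,e_2,e_3)$. The first row needs only $e_1$, since $\epsilon_{333}=0$.

| $\theta_1$ | $d$ | $\gamma_3$ | $\gamma_4$ | $\gamma_5$ | $\gamma_6$ | $E$ | margins |
|---|---|---|---|---|---|---|---|
| .35 | .062566 | .00994 [.28] | .00312 [.32] | | | 333 | 14 |
| .50 | .130812 | .02657 [.38] | .01149 [.44] | | | 334 | 7, 96, 243 |
| .64 | .221754 | .05296 [.48] | .02788 [.54] | | | 344 | 21, 42, 190 |
| .78 | .346632 | | .05749 [.65] | .03740 [.68] | | 444 | 8, 28, 176 |
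| .88 | .466180 | | .09192 [.74] | .06556 [.77] | .04881 [.79] | 455 | 100, 17, 130 |
| .96 | .595108 | | | .10338 [.87] | .08245 [.88] | 556 | 83, 50, 87 |

This proves (9). The last row also gives $w_{666}(0.96)<-0.001$.

It remains to treat regular codes with $C\ge4$. The quantity $K\gamma_K$ decreases with real $K\ge2$. Indeed, its derivative is $D(\theta\|t)-t^K\ln(1/t)/(1+t^K)$ at the minimizer $t$. The $\chi^2$ bound and the inequality $1-t^2\le(1+t^2)\ln(1/t)$ give
$$D(\theta\|t)\le\frac{(\theta-t)^2}{1-t^2}=\frac{t^{2K-2}(1-t^2)}{(1+t^K)^2}\le\frac{t^K\ln(1/t)}{1+t^K}.$$
The three-layer code of the same rate has row weights $K_a\le3/R+1\le C/R=K$. Minimizing separately for each row, its $g$ is at least $N^{-1}\sum_aK_a\gamma_{K_a}\ge RK\gamma_K=C\gamma_K$. The regular code therefore inherits both bounds. ∎

The next lemma is Gallager's minimum distance argument in the form we need.

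**Lemma 2.** *Let a regular code have $C\ge3$ and $w(\theta_*)<0$. With probability $1-O(N^{-1/2})$, no two distinct strings with $|\theta|>\theta_*$ receive the same codeword. For all codes in Theorem 1 this holds with $\theta_*=0.96$, uniformly in $M$.*

*Proof.* A collision depends only on $z=(x_ix_i')$, and $x'=-x$ is excluded by construction. Let $K$ bound the row weights, let $\alpha=e^{-3K-4}$, and let $v=N(1-|\theta|)/2\ge1$.

By (6), the expected number of colliding $z$ at overlap $\theta$ is at most $(N+1)^Ce^{Nw}$. For a regular code, $w$ is convex in $d$, and $\limsup_{\theta\to1}w\le0$ by (7). Hence $w$ is below a negative constant on $[\theta_*,1-2\alpha]$. For the codes of Theorem 1 we use $w\le w_{666}$. These overlaps contribute an exponentially small amount.

For $v\le\alpha N$, repeat the derivation of (6) with the exact binomial probability and with $s=(1-t)/(1+t)=\sqrt{v/N}$. One layer is satisfied with probability at most
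$$\frac{\prod_a\frac12[(1+s)^{K_a}+(1-s)^{K_a}]}{s^v\binom Nv}\le\frac{e^{KNs^2/2}}{s^v(N/v)^v}=\Big(\frac{e^Kv}N\Big)^{v/2}.$$
There are at most $2(eN/v)^v$ choices of $z$. Three layers leave an expected total of at most
$$2\sum_{1\le v\le\alpha N}(e^{3K+2}v/N)^{v/2}=O(N^{-1/2}).\qquad∎$$

We now count competing source pairs. For $h\ge0$, put
$$\psi_h(\theta)=h-\max\{0,\ d-u(\ln2-h)\}.$$
Note that $\psi_h(1)=0$, and that $\psi_h$ increases in $h$ with slope between $1-u$ and $1$. If $U,V\subset\{\pm1\}^N$ have at most $e^{Nh}$ elements each, then
$$\#\{(x,x')\in U\times V\text{ with overlap }\theta\}\le e^{N(h+\psi_h(\theta))}. \tag{10}$$
This is a standard use of hypercontractivity, going back to [10]. Replacing $V$ by $-V$ if necessary, assume $\theta\ge0$. If $x$ is uniform and the products $x_ix_i'$ are independent spins of mean $\theta$, independent of $x$, the Bonami–Beckner inequality [11] states that
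$$\Pr\{x\in U,\ x'\in V\}\le(4^{-N}|U||V|)^{1/(1+\theta)}.$$
Each pair at overlap $\theta$ has probability $4^{-N}e^{Nd(\theta)}$. Together with the trivial bound $|U||V|$, this gives (10).

Let $G$ be a set of pairs $(x,y)$ with at most $e^{Nh_1}$ choices of $x$ for each $y$, and at most $e^{Nh_2}$ choices of $y$ for each $x$. Let $\mathcal C_j$ be a set of pairs of strings at overlap $\theta_j$. Let $Q$ count the choices of $(x,y),(x',y')\in G$ with $(x,x')\in\mathcal C_1$ and $(y,y')\in\mathcal C_2$.

We may choose $(x,x')$ first and apply (10) to the two sections of $G$ above $x$ and $x'$. We may equally start from $(y,y')$. A geometric mean of the two bounds, with weights $\lambda_1+\lambda_2=1$, gives
$$Q\le\Big(|\mathcal C_1|\,e^{N(h_2+\psi_{h_2}(\theta_2))}\Big)^{\lambda_1}\Big(|\mathcal C_2|\,e^{N(h_1+\psi_{h_1}(\theta_1))}\Big)^{\lambda_2}. \tag{11}$$
The right side factorizes between the terminals. The correlation enters only through $h_1$ and $h_2$.

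*Proof of Theorem 1.* Put $\kappa=100(C+3)\ln N$ and $L=2M\ln2-\kappa$. Source pairs with $\mathcal P<e^{-L}$ account for the first term of (1). Divide the others into levels $e^{-\ell}\le\mathcal P<e^{1-\ell}$, where $\ell=L,L-1,\dots$. Since $\mathcal P\le2^{-N}$, at most $N$ levels are occupied.

An error at level $\ell$ requires a different pair in $G=\{\mathcal P\ge e^{-\ell}\}$ with the same codewords. Because the marginals are uniform, all sections of $G$ have size at most $e^{Nh}=2^{-N}e^\ell$, where
$$0\le h\le\ln2-2\epsilon-\kappa/N.$$
By Lemma 2, at a cost of $O(N^{-1/2})$ we need only consider overlaps with $\theta_j=1$ or $|\theta_j|\le0.96$.

Apply (11) with $\lambda_j=1/2$ and $|\mathcal C_j|\le4^Ne^{-Nd(\theta_j)}$. Multiply by $e^{1-\ell}$ and by the two collision probabilities. The overlaps $(\theta_1,\theta_2)$ then contribute at most $e\,W(\theta_1)W(\theta_2)$. Here $W(1)=1$, and for $|\theta|\le0.96$,
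$$\begin{aligned}W(\theta)&=(N+1)^C\exp\Big\{N\Big[\tfrac12(\ln2-d+\psi_h)-R\ln2+g\Big]\Big\}\\&\le(N+1)^C\exp\big\{N[g-\max\{d/2,\,d-u\epsilon\}]-(1-u)\kappa/2\big\}.\end{aligned}$$
Lemma 1 and $1-u\ge1/49$ give $W(\theta)\le(N+1)^CN^{-C-3}$. Summing over the levels and over all $(\theta_1,\theta_2)\ne(1,1)$ yields $O(1/N)$. ∎

For biased data, (6) is too weak. Typical strings of mean $\mu$ have overlap $\mu^2$, where $g\simeq R\mu^{2K}$, whereas the loss we seek is $R\,d(\mu^K)\simeq R\mu^{2K}/2$. To recover the factor two we must use the bias of the codeword itself, and a general source supplies no local magnetizations from which to compute it.

We construct such magnetizations by an entropy increment argument, in the spirit of weak regularity lemmas [12, 13]. From now on, $o(1)$ refers to $N\to\infty$ and is uniform over strings.

**Lemma 3.** *For each $\sigma>0$ there is $c_0>0$ with the following property. Fix a $(C,K)$ code and $0<\mu\le1$. Put $H=\ln2-d(\mu)$ and $c=c_0\mu^6/K^3$. Let $U\subset\{\pm1\}^N$ satisfy $|U|\le e^{N(H+o(1))}$.*

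*For all but $e^{N(H-c+o(1))}$ strings $x\in U$, there are an event $E_x$ for the matrix, of probability $1-o(1)$, and a set $U_x$ of size at most $e^{N(H-c+o(1))}$, such that*
$$\Pr\{E_x,\ Ax=Ax'\}\le2^{-M}e^{M[(1+\sigma)d(\mu^K)+o(1)]}\qquad(x'\in U\setminus U_x).$$

*Proof.* Let $0<\beta<1/2$ be chosen below, depending only on $\sigma$. Put
$$\tau=\beta^2\mu^2/K,\qquad c=\tau^3/4,\qquad \nu^2=\min\{1,\mu^2+\tau\}.$$
Given a partition $\Pi$ of the sites, choose a site $i$ uniformly. Write $\hat H(x|\Pi)$ and $\hat I(x;x'|\Pi)$ for the entropy of $x_i$ and the mutual information of $x_i,x_i'$, conditional on the cell of $i$. Call $x$ *thin* if $\hat H(x|\Pi)<H-\tau/2$. For a bounded number of cells, counting types shows that at most $e^{N(H-\tau/2+o(1))}$ strings are thin.

For each $x$ we build a tree. A node is a sequence of strings from $U$, and its partition groups the sites by their signs in these strings. The root is the empty sequence. If more than $e^{N(H-c)}$ strings $x'\in U$ have $\hat I(x;x'|\Pi)>\tau^2/2$, appending each of them gives a child. Otherwise the node is a leaf.

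Each step lowers $\hat H(x|\Pi)$ by more than $\tau^2/2$. The depth is therefore at most $k=\lfloor2\ln2/\tau^2\rfloor$, and $(k+1)c\le\tau/2$. A uniformly random descent shows that
$$\sum_{\text{leaves}}e^{-N(H-c)\,\text{depth}}\ge1 .$$
Sum this over the strings $x$ that are thin at all their leaves, and exchange the two sums. The number of these strings is at most
$$\sum_{j\le k}|U|^je^{-jN(H-c)}e^{N(H-\tau/2+o(1))}\le e^{N(H-c+o(1))}.$$
For every other $x$, fix a leaf at which it is not thin. Let $U_x$ consist of the $x'\in U$ that are thin there or have $\hat I(x;x'|\Pi)>\tau^2/2$. This set has the required size.

Now fix $x'\in U\setminus U_x$. Let $f_i$ and $f'_i$ be the averages of $x$ and $x'$ over the cell of $i$, and let $\langle\cdot\rangle$ denote the average over sites. Since neither string is thin, (2) gives $\langle d(f)\rangle,\langle d(f')\rangle\le d(\nu)$, and hence $\langle f^2\rangle,\langle f'^2\rangle\le\nu^2$. For every integer $j\ge0$,
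$$|\langle x'f^{2j+1}\rangle|=|\langle f'f^{2j+1}\rangle|\le\nu^2,\qquad|\langle(x-f)x'f^{2j}\rangle|\le\sqrt{2\hat I}\le\tau . \tag{12}$$
The first bound is Cauchy–Schwarz. The second is Pinsker's inequality, applied to the covariance in each cell.

Label each site by its cell and its two spins. A layer has the same label distribution as $N$ independent uniform sites, conditioned on the exact label counts. This condition has inverse polynomial probability. We may therefore bound expectations of nonnegative quantities using independent sites, at a polynomial cost.

For a row, let $\chi,\chi',b$ be the products of $x_i,x_i',f_i$ over its sites. Put $s=1-\beta$, and let $E_x$ be the event
$$\sum_{\text{rows}}\ln(1+sb\chi)\le M\big[d(\nu^K)+N^{-1/3}\big].$$
With independent sites, $\chi$ has mean $b$ given the cells. Hence
$$\mathbb E\ln(1+sb\chi)\le\mathbb E\,d(b)\le d(\nu^K).$$
The first step is Gibbs' inequality. The second applies Mrs. Gerber's lemma [14] to each factor of $b$. That lemma states that $d(a\theta)$ is concave in $d(\theta)$ for fixed $|a|\le1$. Hoeffding's inequality now gives $\Pr E_x=1-o(1)$.

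The indicator of $\{E_x,\ Ax=Ax'\}$ is at most
$$2^{-M}e^{M[d(\nu^K)+o(1)]}\prod_{\text{rows}}\frac{1+\chi\chi'}{1+sb\chi'} .$$
Each factor can be written as
$$\frac{1+\chi\chi'}{1+sb\chi'}=1+\frac{\beta b\chi'}{1+sb\chi'}+\frac{(\chi-b)(\chi'-sb)}{1-s^2b^2}.$$
The middle term is at most $\beta b\chi'$, whose mean is at most $\beta\nu^{2K}$ by (12). Since $\chi-b$ has mean zero given $b$, the last term has mean
$$\sum_{j\ge0}s^{2j}\Big[\langle xx'f^{2j}\rangle^K-\langle x'f^{2j+1}\rangle^K\Big]\le\frac{K\tau(\nu^2+\tau)^{K-1}}\beta,$$
again by (12). Each factor thus has mean at most $1+2\beta e^{2\beta^2}\mu^{2K}$.

Finally, $\mu^K\le\nu^K\le e^{\beta^2}\mu^K$, and $d(\theta)/\theta^2$ extends to a positive continuous function on $[0,1]$. A sufficiently small $\beta(\sigma)$ therefore gives
$$d(\nu^K)+2\beta e^{2\beta^2}\mu^{2K}\le(1+\sigma)d(\mu^K)$$
for all $\mu$ and $K$. ∎

*Proof of Theorem 2.* Put $r_j=R_j[\ln2-(1+\sigma)d(\mu_j^{K_j})]$. By (4), $\zeta=r_1+r_2-H_{12}$ is positive. Define
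$$\bar h_1=r_1+r_2-H_2,\qquad \lambda_1=\frac{H_2-r_2}{H_1+H_2-r_1-r_2},$$
and define $\bar h_2,\lambda_2$ symmetrically. Then $\lambda_1+\lambda_2=1$ and $\lambda_1H_1+\lambda_2\bar h_1=r_1$. In case (i), $\lambda_j\to1/2$ and $\bar h_j\to\ln2-2\epsilon$ as $\mu_1,\mu_2\to0$. In case (ii), the denominator is at most $H_1+H_2-H_{12}\le\ln2$, so $\lambda_j\ge\sigma$.

Let $G$ be the set of pairs whose three normalized log-probabilities lie within a slowly vanishing tolerance of their limits. It has probability $1-o(1)$. Its projections $U_j$ have size at most $e^{N(H_j+o(1))}$, and (11) applies with $h_j=\bar h_j-\zeta+o(1)$. It suffices to analyze the decoder that looks for a unique pair in $G$ with the received codewords.

Apply Lemma 3 to each $U_j$. If $\mu_j=0$, take instead $c=0$, $U_x=U_j$ and $E_x$ certain, excluding no strings. Apply Lemma 2 with a value $\theta_*<1$ specified below. The excluded strings and the failures of these events have total probability $o(1)$.

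Divide the remaining pairs $(x,x')\in U_1^2$ by overlap and into three kinds:

- *diagonal*, where $x'=x$;
- *ordinary*, where $x'\ne x$ and $x'\notin U_x$;
- *exceptional*, where $x'\ne x$ and $x'\in U_x$.

A class has size at most $e^{N(H_1+a+o(1))}$, with $a=0$, $H_1$ and $\min\{H_1-c,\psi_{H_1}\}$ respectively. Do the same at the second terminal.

Each source pair in $G$ has probability $e^{-N(H_{12}+o(1))}$. By (11), the union bound for a pair of classes is $e^{o(N)}$ times one factor per terminal. The first factor is the collision probability multiplied by
$$\exp\{N[\lambda_1a+\lambda_2\psi_{\bar h_1-\zeta}(\theta)]\}.$$
For the diagonal class this factor is $1$. For an ordinary class, Lemma 3 bounds it by $e^{-N(\lambda_2\zeta-o(1))}$. For an exceptional class, (6) bounds it by $e^{-N(\lambda_2(1-u(\theta_*))\zeta-o(1))}$, provided that
$$g\le\lambda_1\max\{c,\ H_1-\psi_{H_1}\}+\lambda_2(\bar h_1-\psi_{\bar h_1})\qquad(0\le\theta\le\theta_*). \tag{13}$$
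There are $O(N^2)$ pairs of classes, and an error needs at least one class that is not diagonal. So $P_e\to0$ once (13) and its symmetric counterpart hold.

To check (13), drop the terminal index from $\mu$ and $K$. We have $g\le\theta^K$ by (7). For $\theta\ge8\mu^2$,
$$H_1-\psi_{H_1}\ge d(\theta)-u\,d(\mu)\ge\theta^2/2-2\theta\mu^2\ge\theta^2/4 .$$

In case (i), take $\theta_*=0.96$. Here $K\ge4$, and $\lambda_1\ge1/4$ for small $\mu_0$.

- If $\theta<8\mu^2$, then $g\le8^4\mu^8\le\lambda_1c$ for small $\mu_0$.
- If $8\mu^2\le\theta\le1/4$, then $g\le\theta^2/16\le\lambda_1\theta^2/4$.
- On $[1/4,0.96]$, the right side of (13) tends uniformly to $\max\{d/2,d-u\epsilon\}$ as $\mu_0\to0$. The strict inequality (8) and compactness give (13).

In case (ii), define $\theta_*$ by $d(\theta_*)=\ln2-\sigma/2$. For large $K_0(\sigma)$ we have $C=RK\ge3$ and $w(\theta_*)\le\theta_*^K-\sigma/2<0$, so Lemma 2 applies. After enlarging $K_0(\sigma)$, the following hold for $\theta\le\theta_*$.

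- If $\theta<8\mu^2$, then $g\le8^3\mu^6\theta_*^{K-3}\le\sigma c$.
- If $\theta\ge8\mu^2$, then $g\le\theta^2\theta_*^{K-2}\le\sigma\theta^2/4$.

This proves achievability.

The converse is Gallager's argument, applied to both terminals. By Fano's inequality, $NH_{12}\le H(A\xi)+H(B\eta)+o(N)$. For the source (3), a row of weight $k$ at terminal $j$ has entropy $\ln2-d(\mu_j^k)$. By (2), $d(\mu_j^k)$ is convex and nonincreasing in $k$. Subadditivity and Jensen's inequality bound the entropy of codeword $j$ by $M_j[\ln2-d(\mu_j^{K_j})]$. ∎

It remains to show that connectivity two is insufficient.

*Proof of Theorem 3.* Give $\eta$ to the decoder. Recovering $\xi$ is then syndrome decoding of $\ker A$ on a binary symmetric channel with flip probability $p=(1-|q|)/2$.

Appending the sum of all rows to $A$ makes it the incidence matrix of a graph, without changing its kernel. Thus $\ker A$ is a cycle code, of asymptotic rate at least $1-R_1$. Nelson and van Zwam [9, Theorem 1.1] proved that cycle codes of rate at least $\rho\in(0,1)$ can have vanishing error probability only if
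$$p\le\frac{(1-\sqrt\rho)^2}{2(1+\rho)} .$$
Solving for $\rho$ gives $1-R_1\le q^2/(1+\sqrt{1-q^2})^2$. The same holds for $R_2$, which proves the first inequality.

For the second, $H_{12}=2\ln2-d(q)$ and $d(q)\ge q^2/2+q^4/12$. With $v=q^2$, it suffices that
$$\frac2{(1+\sqrt{1-v})^2}<\frac{1/2+v/12}{\ln2}\qquad(0\le v\le0.64).$$
The left side is convex and the right side is affine. At the two endpoints the left side equals $0.5$ and $0.78125$, while the right side exceeds $0.72$ and $0.79$. ∎

These results make the closeness observed in [2] quantitative for weak bias. For the $(3,6)$ code and the source (3) with $m_1=m_2=m\to0$, Theorem 2 places the boundary of perfect decoding at
$$H_{12}=\ln2-(1+o(1))\,m^{12}/2 .$$
We have not evaluated $\mu_0$, so this expansion is not asserted at the value $m_1=0.7$ used there. Our results also concern optimal decoding only. They give no efficient decoder and do not address the spinodal points of belief propagation.

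To conclude, infinite connectivity is unnecessary for reaching the Slepian–Wolf sum rate when the marginals are uniform. At equal rates, three ones per column suffice for every correlation, and two do not. For biased sources, in the two limits of Theorem 2, component-wise correlated data must lose $\Delta$. No source with the equipartition property and the same marginal entropies loses more to leading order.
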